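# Conditional Student inequalities and empirical partially Bayes testing under Gaussian scale mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Moderated t-tests learn a distribution of variances from many units and compute each p-value conditionally on the unit's sample variance. Their conditional validity is derived for Gaussian replicates with one variance per unit. We show that it extends, with no inflation of the level, to Gaussian scale mixture noise, in which every observation has its own fixed or random variance. The result covers one-sample and paired designs with $K\ge3$ replicates. It requires one screen: a unit may be rejected only if its ordinary t-statistic exceeds an explicit constant $c_K$ in absolute value. This constant is below $6.6$ for all $K$, below $4$ for $K\ge7$, and optimal for $K=3$.

We prove two conditional counterparts of the Bakirov–Székely inequality. Beyond $c_K$, the null tail given the sample variance is at most the normal-theory partially Bayes p-value, and the null tail given the norm of the data is at most Student's. For independent units, the first inequality gives asymptotic false discovery rate control for screened nonparametric limma when there are enough discoveries and the noise is either identically distributed across units or has variances in a fixed compact interval. The second gives the finite-sample bound $1.93\alpha$ for screened rotation-calibrated moderated t-tests, with no restriction on the variances or the signals.

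## 1 Introduction

We consider $n$ null hypotheses $H_i:\mu_i=0$, each to be tested from $K\ge 3$ replicates,
$$Y_{ij}=\mu_i+\sigma_{ij}\varepsilon_{ij},\qquad \varepsilon_{ij}\overset{\rm iid}{\sim}\mathcal N(0,1),\qquad j=1,\dots,K. \tag{1}$$
The $\mu_i$ are fixed and the units are independent. The vector $\sigma_i=(\sigma_{i1},\dots,\sigma_{iK})\in(0,\infty)^K$ is independent of the $\varepsilon_{ij}$ and has an arbitrary unknown law $Q_i$. Point masses give $nK$ unrelated variances. Other choices give Student, Laplace, logistic, Cauchy or contaminated normal errors. With $\nu=K-1$, write
$$Z_i=\sqrt K\,\bar Y_i,\qquad S_i^2=\frac1\nu\sum_j(Y_{ij}-\bar Y_i)^2,\qquad T_i=Z_i/S_i .$$

Ignatiadis and Sen (2025) study the case $\sigma_{i1}=\dots=\sigma_{iK}=\tau_i$. Following Cox (1975), they place a prior $G$ on $\tau_i^2$ and use the partially Bayes p-value
$$P_G(z,s^2)=\mathbb E_G\big[\,2\bar\Phi(|z|/\tau)\mid S^2=s^2\big],\qquad S^2\mid\tau^2\sim\tau^2\chi^2_\nu/\nu, \tag{2}$$
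where $\bar\Phi$ is the standard normal survival function. They estimate $G$ from the sample variances by nonparametric maximum likelihood (NPMLE), and apply the procedure of Benjamini and Hochberg (1995, BH) to control the false discovery rate (FDR). An inverse $\chi^2$ prior gives limma (Smyth, 2004).

Formula (2) rests on the independence of $Z$ and $S^2$ given the variance, which fails under (1). The sample variances cannot reveal this failure, because under (1) their law is still exactly a scale mixture of $\chi^2_\nu$ laws (Proposition 1). So a nonparametric fit will look adequate whether or not the errors are normal.

We show that (2), computed with this implied mixing distribution, bounds the true conditional tail probability as soon as $|T|\ge c_K$. Here $c_3=4$. For $K\ge4$ we set $c_K=\sqrt{\nu a_K}$, where $a_K$ is the unique root $a>a_*$ of
$$\int_{a_*}^{a}\Big(\frac{Kx}{1+x}-1\Big)dx=2a,\qquad a_*=\frac{4\nu}{(K-2)^2}. \tag{3}$$

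| $K$ | 3 | 4 | 5 | 6 | 7 | 8 | 12 | $\infty$ |
|---|---|---|---|---|---|---|---|---|
| $c_K$, rounded up | 4 | 6.58 | 4.82 | 4.16 | 3.81 | 3.59 | 3.19 | 2.67 |
| Lower bound (Proposition 4) | 4 | 3 | 2.82 | 2.73 | 2.68 | 2.64 | 2.56 | 2.44 |

To *screen* a p-value means to replace it by $1$ when $|T|<c_K$. We write $P^*_G$ for the screened version of $P_G$.

> **Algorithm 1: Screened empirical partially Bayes multiple testing.**
> 1. Compute an estimate $\widehat G$ from $S_1^2,\dots,S_n^2$, for example the NPMLE.
> 2. Set $P_i=P^*_{\widehat G}(Z_i,S_i^2)$.
> 3. Apply BH at level $\alpha\in(0,1)$ to $P_1,\dots,P_n$.

**Comparison with the Gaussian procedure.** Only the screen is new. If every discovery of the unscreened procedure has $|T_i|\ge c_K$, the two procedures return the same discoveries. For limma this is automatic at small significance levels (Corollary 3).

**Comparison with robustness results for the t-test.** Bakirov and Székely (2005) proved that Student's two-sided test is conservative under (1) at levels up to about $0.083$. That statement is unconditional, so it does not apply once the critical value of $T_i$ depends on the scale of the data. Variance moderation introduces exactly such a dependence. Our inequalities hold conditionally on $S_i^2$ (Theorem 2) or on $\|Y_i\|$ (Theorem 5).

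### 1.1 Applicability

Model (1) describes one-sample data and paired differences. More generally, it applies to $K$ independent estimates of one effect whose errors are Gaussian scale mixtures, as in the approach of Ibragimov and Müller (2010). Two groups of equal size can be brought to this form by pairing. Pooled two-sample statistics are not covered.

### 1.2 Related work

Hotelling (1961) and Efron (1969) studied the t-test under nonnormality through the direction of the data on the sphere, and we take the same view. Benjamini (1983) considered long-tailed errors. The closest probabilistic result is that of Bakirov and Székely (2005); see also Székely (2006). Their threshold is lower than ours, so we do not recover their theorem at every level. We are not aware of an earlier conditional version.

Ignatiadis and Roquain (2026) obtain finite-sample FDR bounds for moderated t-statistics by pooling group-transformed data, building on Barber and Samworth (2026). With rotations they need spherically symmetric errors. With sign flips they need only symmetry, but their BH procedure then rejects nothing if $\alpha<2^{-K}$, and they turn to Selective SeqStep+ in that case. We show that the screened rotation procedure is valid under (1).

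Our proofs use the formula of Craig (1991) for the normal tail. They also use a map known in free probability as the subordination function of a convolution power (Belinschi and Bercovici, 2004).

## 2 Oracle partially Bayes hypothesis testing

In this section and the next we consider one unit from (1) and drop the index $i$. Let $U$ be uniform on the unit sphere of $\{u\in\mathbb R^K:\sum_ju_j=0\}$, independent of $\sigma$.

**Proposition 1.** *Let $G$ be the law of $\sum_j\sigma_j^2U_j^2$. Then $S^2$ is distributed as $\tau^2\chi^2_\nu/\nu$ with $\tau^2\sim G$ independent of $\chi_\nu^2$. No other prior has this property.*

We call $G$ the *implied prior*. It is the target of any consistent estimator fitted to the sample variances, and it is generally nondegenerate even for fixed $\sigma$.

**Theorem 2 (Conditioning on the sample variance).** *Let $K\ge3$ and $\mu=0$. For every law of $\sigma$, with implied prior $G$,*
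$$\mathbb P\big[\,|Z|\ge z\mid S^2=s^2\big]\le P_G(z,s^2)\qquad\text{whenever } z\ge c_Ks .$$

Equality holds if the $\sigma_j$ are all equal. Thus, among all models (1) with a given law of $S^2$, the Gaussian one is least favorable beyond $c_K$.

**Corollary 3.** *In the setting of Theorem 2:*

*(a) $\mathbb P[P_G^*(Z,S^2)\le t\mid S^2]\le t$ for all $t\in[0,1]$.*

*(b) Suppose $S^2\sim s_0^2F_{\nu,\nu_0}$, the marginal law that limma fits. Then the unscreened limma p-value with parameters $(\nu_0,s_0^2)$ is valid conditionally on $S^2$ at every level*
$$t\le 2\bar F_{\nu+\nu_0}\big(c_K\sqrt{1+\nu_0/\nu}\big),$$
*where $\bar F_d$ is the survival function of Student's law with $d$ degrees of freedom.*

For example, the paired Ibrutinib study in Ignatiadis and Sen (2025) has $K=12$ and $\hat\nu_0\approx10.4$. The bound in (b) is then about $2\cdot10^{-4}$. Limma's $107$ discoveries correspond to a BH cutoff of $1.1\cdot10^{-4}$, so all of them pass the screen.

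Some screen is necessary, and two replicates are not enough.

**Proposition 4.** *Let $K\ge2$ and*
$$0<t_0<\max\Big\{\frac{2\nu}{K-2},\sqrt{\frac{6\nu}{K-2}}\Big\},$$
*where the right side is $\infty$ for $K=2$. There are fixed variances and a point $(z,s)$ with $z/s=t_0$ at which the inequality of Theorem 2 fails.*

## 3 Conditioning on the norm

Under Gaussian errors with a common variance, a null t-statistic is independent of $\|Y\|$. This is why norms may be used to choose weights and test statistics (Westfall et al., 2004; Ignatiadis and Roquain, 2026). Under (1), an inequality replaces independence.

**Theorem 5 (Conditioning on the norm).** *Let $\mu=0$ and let $\sigma$ have any law.*

*(a) If $K\ge4$, the conditional density of $T$ given $\|Y\|$, divided by the $t_\nu$ density, is nonincreasing in $|t|$ for $t^2\ge3\nu/(K-3)$. This range cannot be enlarged.*

*(b) If $K\ge3$, then $\mathbb P[\,|T|\ge t\mid\|Y\|\,]\le2\bar F_\nu(t)$ for all $t\ge c_K$.*

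Theorems 2 and 5 both follow from one inequality on the sphere. Let $e=K^{-1/2}(1,\dots,1)^\top$. For $b\in\mathbb R^K$ and $v\in[0,K]$, define
$$F_b(v)=\mathbb E\exp\Big(\sum_jb_jy_j^2\Big),\qquad y=\sqrt{v/K}\,e+\sqrt{1-v/K}\,U .$$
This is an average over a parallel of the unit sphere on which $(\sum_jy_j)^2=v$. The squared t-statistic on that parallel is $\nu v/(K-v)$. Let $v_K=Kc_K^2/(\nu+c_K^2)$.

**Theorem 6.** *Let $K\ge3$ and $b\in\mathbb R^K$.*

*(a) If $K\ge4$, then $F_b$ is nonincreasing on $[3,K]$.*

*(b) $F_b(v)\le F_b(v')$ whenever $v_K\le v\le K$ and $0\le v'\le v$.*

The proof is in Supplement B. We split $F_b$ into a unimodal function and a nonnegative remainder. A Volterra equation with a positive kernel gives (a). The harder step is to compare a parallel with the equator $v=0$. For this we show that a ratio of Laplace transforms is the exponential of a completely monotone function. That property reduces to the fact that the trace norm of a matrix is at least the sum of the moduli of its diagonal entries.

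## 4 Multiple hypothesis testing

Let $R_n$ be the number of discoveries and $\mathrm{FDP}_n$ the proportion of them that are false, with $0/0=0$. Then $\mathrm{FDR}_n=\mathbb E[\mathrm{FDP}_n]$.

### 4.1 Benjamini–Hochberg with empirical partially Bayes p-values

Let $f_G$ be the density of $S^2$ in (2), and let $\bar G_n$ be the average of the implied priors of the $n$ units. The misfit to the sample variances is measured by the Hellinger distance
$$\mathfrak H_n=\mathfrak H(f_{\widehat G},f_{\bar G_n}),\qquad \mathfrak H^2(f,g)=\tfrac12\int(\sqrt f-\sqrt g)^2 .$$
Let $\mathsf P_n$ be the empirical law of the pairs $(|Z_i-\sqrt K\mu_i|,S_i)$, and let $\bar{\mathsf P}=\mathbb E\mathsf P_n$. Define
$$\Delta_n=\sup_{A}\Big(\sqrt{\mathsf P_n(A)}-\sqrt{\bar{\mathsf P}(A)}\Big)_+,$$
where $A$ ranges over the sets closed under increasing the first coordinate and decreasing the second.

**Theorem 7.** *Under (1), for any estimator $\widehat G$, Algorithm 1 satisfies*
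$$\sqrt{\mathrm{FDP}_n}\le\sqrt\alpha+\big(\sqrt2\,\mathfrak H_n+\Delta_n\big)\sqrt{n/R_n}\qquad\text{on }\{R_n>0\}. \tag{4}$$
*In particular, $\limsup_n\mathrm{FDR}_n\le\alpha$ for fixed $K\ge3$ in each of the following cases.*

*(a) All $Q_i$ equal one fixed law $Q$, $\widehat G$ is the NPMLE over all priors on $(0,\infty)$, and $\mathbb P[R_n\ge\epsilon n]\to1$ for some $\epsilon>0$.*

*(b) All $\sigma_{ij}^2$ lie in a fixed compact interval $\mathcal I\subset(0,\infty)$, $\widehat G$ is the NPMLE over priors on $\mathcal I$, and $R_n/\sqrt{n\log n}\to\infty$ in probability.*

Case (a) needs no moments. Case (b) is a compound setting with one unknown variance per observation. The bound (4) also applies to limma's parametric fit.

### 4.2 Finite-sample control

Let $W(x,t)$ be a score that is nondecreasing in $t$. It may be chosen after seeing $\|Y_1\|,\dots,\|Y_n\|$. The absolute moderated t-statistic, written as a function of $(\|Y_i\|,|T_i|)$, is such a score when its hyperparameters are learned from the norms. The rotation p-values of Ignatiadis and Roquain (2026) are
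$$P_i^{\rm rot}=\frac1n\sum_{k=1}^n\mathbb P_{T'\sim t_\nu}\big[W(\|Y_k\|,|T'|)\ge W(\|Y_i\|,|T_i|)\big].$$

**Theorem 8.** *Under (1), for all $n$, all $K\ge3$, all means and all $Q_1,\dots,Q_n$:*

*(a) BH applied to the screened $P_i^{\rm rot}$ has $\mathrm{FDR}_n\le1.93\alpha$.*

*(b) Weighted BH applied to the screened t-test p-values has $\mathrm{FDR}_n\le\alpha$, for any nonnegative weights that sum to $n$ and are functions of the norms.*

The bound in (a) is the same one that Ignatiadis and Roquain obtain under spherical symmetry.

## 5 Discussion

Ignatiadis and Sen (2025) recommend checking the fitted marginal density against the histogram of sample variances. Under (1), and with the screen in place, (4) shows that this is the only aspect of the model's fit that enters the error bound.

The results have three limits. First, symmetry alone is not enough: errors equal to $\pm1$ give $|T|=\infty$ with probability $2^{1-K}$. Second, the FDR results assume independent units. Third, we have not found the best threshold for $K\ge4$, although $c_K$ is within $9\%$ of the lower bound as $K\to\infty$.

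---

## Supplement A: Notation

Let $\Pi=I-ee^\top$. For $y\in\mathbb R^K$ write $z=e^\top y$, $r=\|\Pi y\|^2$, $\rho=z^2+r$ and $v=Kz^2/\rho$. At $y=Y$ we have $z=Z$ and $r=\nu S^2$. Put $\gamma=1-v/K$ and $v_*=4\nu/K$, so that $a_*=v_*/(K-v_*)$.

For $K\ge4$, the difference of the two sides of (3) is negative at $a_*$. Its derivative $Ka/(1+a)-3$ is increasing and is at least $v_*-3\ge0$. So the root exists and is unique.

To see that $c_K<4$ for $K\ge7$, take $a=16/\nu$ and bound the concave integrand below by its chord. It then suffices that
$$\Big(1-\frac{\nu^2}{4(K-2)^2}\Big)\Big(\frac{16K}{K+15}+\frac{4\nu}K-2\Big)>4 .$$
This holds at $K=7$, and both factors increase with $K$. Rescaling $x$ by $K$ in (3) gives $c_K^2\to3+\sqrt{17}$.

## Supplement B: Proof of Theorem 6

Adding a constant to all $b_j$ multiplies $F_b$ by a constant, so we assume $\sum_jb_j=0$. By continuity we also assume that the $b_j$ are distinct. We write $F=F_b$.

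Let $B=\mathrm{diag}(b)$ and $\beta=Be\in e^\perp$. Let $M$ be the restriction of $\Pi B\Pi$ to $e^\perp$, with eigenvalues $\lambda_1,\dots,\lambda_\nu$ and real orthonormal eigenvectors $u_k$. Put $\beta_k=u_k^\top\beta$. For $y=ze+\sqrt rU$,
$$y^\top By=rU^\top MU+2z\sqrt r\,\beta^\top U,\qquad \operatorname{tr}M=0,\qquad\operatorname{tr}M^2=(K-2)\|\beta\|^2. \tag{S1}$$

On $r\ge0$ define the nonnegative functions
$$\ell(r)=\frac1K\sum_k\beta_k^2e^{\lambda_kr},\qquad\delta(r)=r\ell(r),\qquad\kappa(r)=\frac12\sum_ke^{\lambda_kr}.$$
A hat denotes the Laplace transform, with argument $\xi$, and $*$ denotes convolution in $r$.

Let $p(\xi)=\prod_j(\xi-b_j)$ and $m=p/p'$. Since $e^\top(\xi-B)^{-1}e=1/(Km)$, the Schur complement formula gives
$$p'(\xi)=K\prod_k(\xi-\lambda_k),\qquad m(\xi)=\xi/K-\hat\ell(\xi).$$
The roots of $p$ are simple, so each $\lambda_k$ is a simple pole of $m$ and $\beta_k\neq0$. Differentiating the two expressions for $m$ yields
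$$m'=1/K+\hat\delta,\qquad 2\hat\kappa\,m=1-m'. \tag{S2}$$

For $V\ge0$ and $r>0$, let
$$\mathsf F(V,r)=\mathbb E\exp\big(rU^\top MU+2\sqrt{Vr/K}\,\beta^\top U\big),\qquad J(V,r)=\frac{r^{\nu/2-1}}{\Gamma(\nu/2)}\mathsf F(V,r).$$
By the symmetry $U\mapsto-U$, the function $\mathsf F$ is entire in $(V,r)$. A Gaussian integral over $e^\perp$ gives
$$\hat J=\hat J_0\,e^{V\hat\ell},\qquad \hat J_0(\xi)=\prod_k(\xi-\lambda_k)^{-1/2}. \tag{S3}$$
Define the nonnegative functions
$$\mathsf A=\Gamma(\nu/2)\,r^{-\nu/2}\,(\kappa*J),\qquad\mathsf C=\Gamma(\nu/2)\,r^{1-\nu/2}\,(\delta*J).$$
Let $\mathcal D=\partial_V-K^{-1}\partial_r$, which is differentiation in $V$ with $\rho=r+V/K$ held fixed. On the line $\rho=1$ we have $F(v)=\mathsf F(v,\gamma)$. Likewise we set $A(v)=\mathsf A(v,\gamma)$ and $C(v)=\mathsf C(v,\gamma)$.

### B.1 A decomposition

**Lemma S1.** *We have $\mathsf F=\mathsf A+V\mathsf C/r$ and $\mathcal D\mathsf A=(\rho-V)\mathsf C/(2r^2)$. In particular $A\le F$ and $A(0)=F(0)$, and $A$ is nondecreasing on $[0,1]$ and nonincreasing on $[1,K)$.*

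*Proof.* Differentiating (S3) in $\xi$ gives
$$rJ=\kappa*J+V\,\delta*J,$$
which is the first identity. The function $\kappa*J$ vanishes at $r=0$. By (S2), the transform of $\mathcal D(\kappa*J)$ is therefore
$$(\hat\ell-\xi/K)\hat\kappa\hat J=-m\hat\kappa\hat J=\tfrac12(\hat\delta-\nu/K)\hat J .$$
Hence
$$\mathcal D\mathsf A=\frac{\Gamma(\nu/2)}{2r^{\nu/2}}\Big\{\delta*J-\frac\nu{Kr}\,(rJ-\kappa*J)\Big\}=\frac{(r-\nu V/K)\,\mathsf C}{2r^2}.$$
Finally, $r-\nu V/K=\rho-V$. ∎

### B.2 Monotonicity in the tail

**Lemma S2.** *If $K\ge4$, then $F$ and $C$ are nonincreasing on $[3,K)$.*

*Proof.* Applying $\mathcal D$ to the first identity of Lemma S1 gives
$$\mathcal D\mathsf F=\frac{(3\rho-V)\,\mathsf C}{2r^2}+\frac Vr\,\mathcal D\mathsf C. \tag{S4}$$
Since $\nu\ge3$, we have $J(V,0)=0$ and $\partial_rJ$ is locally integrable. So $\mathcal D(\delta*J)=\delta*\mathcal DJ$, which reads
$$\mathcal D\mathsf C(V,r)=\int_0^r\delta(r-x)\Big(\frac xr\Big)^{\nu/2-1}\Big\{\mathcal D\mathsf F(V,x)-\frac{\nu-2}{2K}\Big(\frac1x-\frac1r\Big)\mathsf F(V,x)\Big\}dx. \tag{S5}$$

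Fix $V>0$. The condition $V\ge3\rho$ is equivalent to $r\le r_0:=V(1/3-1/K)$. For such $r$, the first term of (S4) is nonpositive. The subtracted term in (S5) is nonnegative, and $\delta(r-x)\le r\max_{[0,r_0]}\ell$. Therefore
$$(\mathcal D\mathsf F)_+(V,r)\le V\max_{[0,r_0]}\ell\;\int_0^r(\mathcal D\mathsf F)_+(V,x)\,dx,\qquad 0<r\le r_0 .$$
The function $\mathcal D\mathsf F(V,\cdot)$ is bounded on $[0,r_0]$, so Grönwall's inequality gives $\mathcal D\mathsf F\le0$ there. Then (S5) gives $\mathcal D\mathsf C\le0$ as well. ∎

### B.3 Comparison with the equator

**Lemma S3.** *$A(v_*)\le A(0)$.*

*Proof.* Throughout, $v=v_*$ and $\gamma=1-v_*/K$. For $\rho>0$ let
$$\Psi_v(\rho)=\gamma^{-\nu/2}\rho^{-1}(\kappa*J)(v\rho,\gamma\rho),\qquad\Psi_0(\rho)=J(0,\rho).$$
Then $A(v)=\Gamma(\nu/2)\Psi_v(1)$ and $A(0)=\Gamma(\nu/2)\Psi_0(1)$. We show that $\Psi_v\le\Psi_0$.

**Step 1: The subordination function.** Consider the equation
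$$w=\xi-v\,m(\xi)=\gamma\xi+v\hat\ell(\xi). \tag{S6}$$
After clearing denominators it is polynomial in $\xi$, of degree $K$ and with leading coefficient $\gamma$. No $\lambda_k$ is ever a root.

If $\operatorname{Im}w>0$ there is no real root, so the number of roots in the upper half-plane does not depend on $w$. As $w\to i\infty$, one root is $w/\gamma+O(1/w)$. The others are $\lambda_k+v\beta_k^2/(Kw)+o(1/|w|)$, and they lie in the lower half-plane.

Thus there is exactly one root $\xi(w)$ in the upper half-plane. It is analytic in $w$ and, by continuity of polynomial roots, extends continuously to real $w$. For large $|w|$ it agrees with the analytic branch $w/\gamma+O(1/w)$, which is real for real $w$.

**Step 2: Laplace transforms in $\rho$.** The transform of $(\kappa*J)(V,\cdot)$ is $-\hat J_0'e^{V\hat\ell}$. Expand the exponential and integrate the nonnegative terms one at a time. For large real $w$ this gives
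$$\int_0^\infty e^{-w\rho}(\kappa*J)(v\rho,\gamma\rho)\,d\rho=\frac1\gamma\sum_{j\ge0}\frac{(-v/\gamma)^j}{j!}\,\big(-\hat J_0'\,\hat\ell^{\,j}\big)^{(j)}(w/\gamma).$$
Lagrange's formula states that if $\xi=x+\phi(\xi)$, then
$$\sum_{j\ge0}\frac{(g\phi^j)^{(j)}(x)}{j!}=\frac{g(\xi)}{1-\phi'(\xi)} .$$
It applies with $\phi=-v\hat\ell/\gamma$ and $x=w/\gamma$ large, because $\hat\ell(\xi)=O(1/\xi)$. So the integral equals $-\hat J_0'(\xi(w))\,\xi'(w)$.

Integrating from $w$ to $\infty$ gives $\hat\Psi_v(w)=\gamma^{-\nu/2}\hat J_0(\xi(w))$. Also $\hat\Psi_0=\hat J_0$. Hence
$$\hat\Psi_0=\hat\Psi_v\,e^{L},\qquad L=\frac12\sum_kL_k,\qquad L_k(w)=\log\{\gamma(\xi(w)-\lambda_k)\}-\log(w-\lambda_k). \tag{S7}$$

**Step 3: An antiderivative.** With arguments taken in $[0,\pi]$, the function
$$I(w)=\sum_k(w-\lambda_k)L_k(w)-K\{\gamma\xi(w)-w\}$$
is analytic in the upper half-plane and continuous on its closure. By (S2) and (S6),
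$$\sum_k\frac{w-\lambda_k}{\xi-\lambda_k}=\nu-v(1-m'),\qquad (1-vm')\,\xi'=1 .$$
It follows that
$$I'=2L+\xi'\{\nu-v(1-m')-K\gamma\}-\nu+K=2L .$$
At infinity, $L_k=(1-\gamma)\lambda_k/w+O(w^{-2})$ and $\sum_k\lambda_k=0$. So $I$ is analytic there, with $I(\infty)=0$.

**Step 4: $\operatorname{Im}I\ge0$ on the real line.** Fix real $w$ and let $\xi=\xi(w)$. The imaginary part of $(w-\lambda_k)L_k$ is $|w-\lambda_k|\phi_k$. Here $\phi_k=\arg(\xi-\lambda_k)$ if $w\ge\lambda_k$, and $\phi_k=\pi-\arg(\xi-\lambda_k)$ otherwise. Since $\phi_k\ge\sin\phi_k=\operatorname{Im}\xi/|\xi-\lambda_k|$,
$$\operatorname{Im}I(w)\ge\operatorname{Im}\xi\,\Big\{\sum_k|\zeta_k|-(K-v)\Big\},\qquad\zeta_k=\frac{w-\lambda_k}{\xi-\lambda_k}. \tag{S8}$$

We may assume $\operatorname{Im}\xi>0$. Put $x_j=(\xi-w)/(\xi-b_j)$. Equation (S6) says that $\sum_j(\xi-b_j)^{-1}=v/(\xi-w)$. This identity and its imaginary part give
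$$\sum_jx_j=v,\qquad\sum_j|x_j|^2=v .$$
With $\mathcal R=(\xi-B)^{-1}$, block inversion gives
$$\sum_k\frac{u_ku_k^\top}{\xi-\lambda_k}=\mathcal R-\frac{\mathcal Ree^\top\mathcal R}{e^\top\mathcal Re}.$$
Multiplying by $\xi-w$ and subtracting from $\Pi$, we obtain
$$N:=\sum_k\zeta_ku_ku_k^\top=\Pi-\mathrm{diag}(x)+xx^\top/v .$$
Because $v/4=\nu/K$, the diagonal entries are perfect squares:
$$N_{jj}=\frac\nu K-x_j+\frac{x_j^2}v=\frac{(x_j-v/2)^2}v .$$
The $u_k$ are real unit vectors, so
$$\sum_k|\zeta_k|\ge\sum_j|N_{jj}|=\frac1v\sum_j|x_j-v/2|^2=1-v+\frac{Kv}4=K-v .$$
By (S8), $\operatorname{Im}I(w)\ge0$.

**Step 5: Conclusion.** By the minimum principle, $\operatorname{Im}I\ge0$ on the whole upper half-plane. The function $I$ is analytic at infinity, vanishes there, and is real for large real $w$. Nevanlinna's representation therefore gives $I(w)=\int(x-w)^{-1}\eta(dx)$ for a finite, compactly supported, nonnegative measure $\eta$.

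Thus $L=I'/2$ is the Laplace transform of $\omega(\rho)=\tfrac12\rho\int e^{\rho x}\eta(dx)\ge0$. Inverting (S7),
$$\Psi_0=\Psi_v+\sum_{j\ge1}\frac{\Psi_v*\omega^{*j}}{j!}\ge\Psi_v$$
almost everywhere. By continuity the inequality holds everywhere. ∎

### B.4 Completion of the proof

**The case $K\ge4$.** Part (a) is Lemma S2, with continuity at $v=K$.

For (b), note that $3\le v_*<v_K$. By Lemma S1,
$$F(v_K)-A(v_*)=\frac{v_K\,C(v_K)}{1-v_K/K}-\int_{v_*}^{v_K}\frac{(u-1)\,C(u)}{2(1-u/K)^2}\,du .$$
Use $C(u)\ge C(v_K)$ from Lemma S2 and substitute $x=u/(K-u)$. The right side is at most
$$K\,C(v_K)\Big\{a_K-\frac12\int_{a_*}^{a_K}\Big(\frac{Kx}{1+x}-1\Big)dx\Big\}=0 .$$
Let $v\ge v_K$. If $v'\le v_*$, the three lemmas give
$$F(v')\ge A(v')\ge\min\{A(0),A(v_*)\}=A(v_*)\ge F(v_K)\ge F(v).$$
If $v_*\le v'\le v$, part (a) applies.

**The case $K=3$.** Here $v\ge v_3$ means $\gamma\le1/9$. By (S1), $M$ has eigenvalues $\pm\lambda$ and $\|\beta\|=\sqrt2\lambda$. So $F(v)=\mathbb Ee^{X_\gamma(\phi)}$, where $\phi$ is a uniform angle and, for some fixed $\phi_0$,
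$$X_\gamma(\phi)=\gamma\,\lambda\cos2\phi+2\sqrt{2\gamma(1-\gamma)}\;\lambda\cos(\phi-\phi_0).$$
The two cosines have the same law, with mean zero. The weights $\gamma$ and $2\sqrt{2\gamma(1-\gamma)}$ sum to at most one when $\gamma\le1/9$. Convexity therefore gives $F(v)\le\mathbb Ee^{\lambda\cos\phi}=F(0)$. For $v'\le1$, Lemma S1 gives $F(0)\le A(v')\le F(v')$.

For $1\le v'\le v$, let $\gamma'=1-v'/3\in[\gamma,2/3]$; we may assume $\gamma'>0$. Put
$$m_1=\sqrt{\frac{\gamma(1-\gamma)}{\gamma'(1-\gamma')}}\le1,\qquad m_2=\frac\gamma{\gamma'}\le1 .$$
The inequality $2m_1^2-1\le m_2$ is equivalent to $(\gamma'-\gamma)(1-\gamma'-2\gamma)\ge0$, which holds. So there is a symmetric random angle $\Theta$ with $\mathbb E\cos\Theta=m_1$ and $\mathbb E\cos2\Theta=m_2$. Then $X_\gamma(\phi)=\mathbb E_\Theta X_{\gamma'}(\phi+\Theta)$, and Jensen's inequality gives $F(v)\le F(v')$. ∎

## Supplement C: Proofs for Sections 2 and 3

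For a prior $G$ put
$$g_G(r)=\int(2\pi\tau^2)^{-\nu/2}e^{-r/(2\tau^2)}\,dG(\tau^2),\qquad k_\nu=\frac{\pi^{\nu/2}}{\Gamma(\nu/2)} .$$
In model (2), $\nu S^2$ has density $k_\nu r^{\nu/2-1}g_G(r)$.

### C.1 Proof of Proposition 1

Given $\sigma$, the residual vector is Gaussian on $e^\perp$ with covariance $\Pi\,\mathrm{diag}(\sigma^2)\Pi$. A standard normal vector on $e^\perp$ can be written as $(\chi^2_\nu)^{1/2}U$ with independent factors. So $\nu S^2$ is distributed as $\chi_\nu^2\sum_j\sigma_j^2U_j^2$. Uniqueness holds because $g_G$ is a Laplace transform in $1/(2\tau^2)$. ∎

### C.2 Proof of Theorem 2

Let $q(z,r)$ be the density of $Y$ averaged over $y=ze+\sqrt rU$. Then $(Z,\nu S^2)$ has density $k_\nu r^{\nu/2-1}q(z,r)$. Moreover $q$ is even in $z$, and $\int_{\mathbb R}q(x,r)\,dx=g_G(r)$. The conditional probability in the theorem is $2\int_z^\infty q(x,r)\,dx/g_G(r)$, with $r=\nu s^2$.

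On each sphere $z^2+r=\rho$, the function $q$ is a nonnegative mixture of the functions $F_b(v)$ with $b_j=-\rho/(2\sigma_j^2)$. Theorem 6(b) gives
$$q(x,r)\le q(x',r')\qquad\text{if } x^2+r=x'^2+r',\quad r\le r',\quad\nu x^2\ge c_K^2r. \tag{S9}$$

Craig's formula states that $2\bar\Phi(x)=\frac2\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\theta)}d\theta$ for $x\ge0$. Substituting it into (2) gives
$$P_G(z,r/\nu)\,g_G(r)=\frac2\pi\int_0^{\pi/2}g_G\Big(r+\frac{z^2}{\sin^2\theta}\Big)d\theta. \tag{S10}$$
For $z>0$ and every measurable $\varphi\ge0$ we also have
$$\frac2\pi\int_0^{\pi/2}\!\!\int_{\mathbb R}\varphi\Big(\sqrt{x^2+z^2/\sin^2\theta}\Big)dx\,d\theta=2\int_z^\infty\varphi(x)\,dx. \tag{S11}$$
Indeed, Craig's formula proves (S11) for $\varphi(x)=e^{-x^2/(2\tau^2)}$ and every $\tau>0$. Uniqueness of Laplace transforms extends it to all $\varphi$.

Now let $\nu z^2\ge c_K^2r$. Using (S10), (S9) and (S11) in turn,
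$$
\begin{aligned}
P_G(z,r/\nu)\,g_G(r)&=\frac2\pi\int_0^{\pi/2}\!\!\int_{\mathbb R}q\Big(x,\;r+\frac{z^2}{\sin^2\theta}\Big)dx\,d\theta\\
&\ge\frac2\pi\int_0^{\pi/2}\!\!\int_{\mathbb R}q\Big(\sqrt{x^2+z^2/\sin^2\theta},\;r\Big)dx\,d\theta\\
&=2\int_z^\infty q(x,r)\,dx .\qquad\blacksquare
\end{aligned}\tag{S12}
$$

### C.3 Proof of Corollary 3

For $t\in(0,1)$, let $z_t$ solve $P_G(z_t,s^2)=t$. Given $S^2=s^2$, the event in (a) is $\{|Z|\ge\max(z_t,c_Ks)\}$. By Theorem 2 its probability is at most $t$.

In (b), Proposition 1 shows that $G$ is limma's inverse $\chi^2$ prior. Hence $P_G=2\bar F_{\nu+\nu_0}(|\tilde T|)$ (Ignatiadis and Sen, 2025, Proposition 3), where
$$\tilde T^2=\frac{(\nu+\nu_0)Z^2}{\nu_0s_0^2+\nu S^2}\le(1+\nu_0/\nu)\,T^2 .$$
At the stated levels, $P_G\le t$ forces $|T|\ge c_K$, and (a) applies. ∎

### C.4 Proof of Proposition 4

Let $v=Kt_0^2/(\nu+t_0^2)$. We first find $b$ with $F_b(v)>F_b(0)$.

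Suppose $t_0<2\nu/(K-2)$. Write $v=K\sin^2\theta$, and let $\sin^2\theta_0=1/K$. The maximum of $y_1^2$ on the parallel is $\cos^2(\theta-\theta_0)$. It exceeds the maximum on the equator when $0<\theta<2\theta_0$, which is our assumption on $t_0$. So $b=(N,0,\dots,0)$ works for large $N$.

Suppose instead that $K\ge3$ and $t_0^2<6\nu/(K-2)$. For centered $b\ne0$, (S1) shows that $y^\top By$ has mean zero and variance
$$\frac{2\|\beta\|^2}{\nu}\Big\{\frac{K-2}{K+1}\gamma^2+2\gamma(1-\gamma)\Big\}.$$
This exceeds its value at $\gamma=1$ when $(K-2)/(K+4)<\gamma<1$, which is again our assumption. A second-order expansion shows that a small multiple of $b$ works.

Now take $1/(2\sigma_j^2)=N-b_j$ with $N$ large, and set $z^2=v/K$ and $r=1-v/K$. On the sphere of squared radius $\rho$, the function $q$ is a constant times $e^{-N\rho}F_{\rho b}$.

By (S11), the first and last integrals in (S12) integrate $q$ against measures with the same marginal in $\rho$, supported on $[1,\infty)$. As $\rho\downarrow1$, the parallels in the first integral tend uniformly to the equator, and those in the last tend to $v$. As $N\to\infty$, the factor $e^{-N\rho}$ concentrates both integrals at $\rho=1$. The ratio of the last to the first therefore tends to $F_b(v)/F_b(0)>1$. ∎

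### C.5 Proof of Theorem 5

A uniformly distributed direction gives $T\sim t_\nu$. So, given $\|Y\|^2=\rho$, the density ratio in (a) is proportional to $q$ on that sphere. It is thus a nonnegative mixture of the functions $F_b(Kt^2/(\nu+t^2))$. Monotonicity follows from Theorem 6(a).

For sharpness, take $\sigma_1=\sigma_2=\sigma_3=1$ and let the other $\sigma_j$ tend to $0$. The conditional law of $X=\sum_jY_j/\|Y\|$ tends to the uniform law on $[-\sqrt3,\sqrt3]$. Under Student's model, $X$ has density proportional to $(1-x^2/K)^{(K-3)/2}$. The limiting ratio is strictly increasing on $(0,\sqrt3)$. Monotonicity of the ratio is preserved under weak limits, so it cannot hold on a larger range.

For (b), Theorem 6(b) shows that the ratio is at most its value at $t$ on $\{|T|\ge t\}$, and at least that value elsewhere. Its $t_\nu$-average over the tail is therefore at most its overall average, which is $1$. ∎

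## Supplement D: Proofs for Section 4

We use the fact that $P_G(z,s^2)$ is nonincreasing in $|z|$ and nondecreasing in $s^2$ (Ignatiadis and Sen, 2025, Proposition 4).

**Lemma S4.** *Consider a null unit from (1) with implied prior $G$. For every prior $G'$ and $t\in(0,1)$,*
$$\mathbb P[P^*_{G'}(Z,S^2)\le t]^{1/2}\le\sqrt t+\sqrt2\,\mathfrak H(f_G,f_{G'}).$$

*Proof.* Write $\{P_{G'}\le t\}=\{Z^2\ge h(\nu S^2)\}$, with $h$ nondecreasing. By Theorem 2, the probability in the lemma is at most the probability of this set in the Gaussian model with prior $G$. By (S10), the latter equals
$$\frac2\pi\int_0^{\pi/2}\!\!\int_0^\infty k_\nu r^{\nu/2-1}g_G\big(r+h(r)/\sin^2\theta\big)\,dr\,d\theta .$$

For each $\theta$, the map $r\mapsto r'=r+h(r)/\sin^2\theta$ expands distances. Also $r^{\nu/2-1}\le r'^{\,\nu/2-1}$, since $\nu\ge2$. So the image of $r^{\nu/2-1}dr$ is dominated by $r'^{\,\nu/2-1}dr'$.

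The display therefore equals $\int\psi f_G$ for a function $\psi$ with values in $[0,1]$ that depends only on $h$. The same calculation with $G'$ gives $\int\psi f_{G'}=t$. The triangle inequality in $L^2(\psi)$ finishes the proof. ∎

### D.1 Proof of Theorem 7

BH rejects the units with $P_i\le\hat t=\alpha R_n/n$. The region $A=\{P^*_{\widehat G}\le\hat t\}$ is among the sets defining $\Delta_n$, and there are at most $n\mathsf P_n(A)$ false discoveries.

The law $\bar{\mathsf P}$ is that of a null unit with $\sigma\sim n^{-1}\sum_iQ_i$, whose implied prior is $\bar G_n$. Lemma S4 holds for all $(G',t)$, so
$$\sqrt{\mathsf P_n(A)}\le\sqrt{\hat t}+\sqrt2\,\mathfrak H_n+\Delta_n .$$
Multiplying by $\sqrt{n/R_n}$ gives (4). By bounded convergence, it remains to show that $n(\mathfrak H_n^2+\Delta_n^2)/R_n\to0$ in probability.

To bound $\Delta_n$, divide a square $[0,L]^2$ into $d^2$ equal cells. The cells that meet a monotone set form one of at most $4^d$ staircases. At most $2d$ of these cells are not contained in the set.

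*Case (a).* The law $\bar{\mathsf P}$ is fixed and absolutely continuous. For large $L$ and then large $d$, the complement of the square and any union of $2d$ cells have small probability. The law of large numbers for finitely many staircases gives $\Delta_n\to0$ in probability.

By Proposition 1, the $S_i^2$ are iid from $f_G$. The mixture kernel is continuous in $\tau^2$ and vanishes as $\tau^2\to0$ or $\infty$. For such kernels the NPMLE is Hellinger consistent without further assumptions (Pfanzagl, 1988; van de Geer, 2000, Chapter 4). So $\mathfrak H_n\to0$.

*Case (b).* The law $\bar{\mathsf P}$ has a uniformly bounded density and Gaussian tails. Take $L$ to be a large multiple of $\sqrt{\log n}$, and $d=\lceil L\sqrt n\rceil$. With probability tending to one, all the points lie in the square. Any $2d$ cells have probability $O(\sqrt{\log n/n})$.

Put $u=d\log4+\log n$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ every staircase $A$ satisfies $\sqrt{\mathsf P_n(A)}\le\sqrt{\bar{\mathsf P}(A)}+\sqrt{u/n}$. Hence $n\Delta_n^2=O_P(\sqrt{n\log n})$.

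By Proposition 1, the $S_i^2$ are distributed as $\tau_i^2\chi^2_\nu/\nu$ with independent $\tau_i^2\in\mathcal I$. Let $f_\tau$ be the average of their densities given the $\tau_i$. Theorem 9\* of Ignatiadis and Sen (2025) states that, conditionally on the $\tau_i$,
$$\mathbb P\big[\mathfrak H(f_{\widehat G},f_\tau)\ge C\log n/\sqrt n\,\big]\le e^{-c\log^2n},$$
with constants depending only on $\nu$ and $\mathcal I$.

The kernel is bounded on $\mathcal I$, so $\operatorname{Var}f_\tau(x)\le C'f_{\bar G_n}(x)/n$. Bound the Hellinger integrand by $(f_\tau-f_{\bar G_n})^2/f_{\bar G_n}$ up to a large multiple of $\log n$, and by $f_\tau+f_{\bar G_n}$ beyond it. This gives $\mathbb E\,\mathfrak H^2(f_\tau,f_{\bar G_n})=O(\log n/n)$. Thus $n\mathfrak H_n^2=O_P(\log^2n)$. ∎

### D.2 Proof of Theorem 8

Condition on all the norms. The units remain independent, and the score and the weights are fixed.

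For (a), $P_i^{\rm rot}$ is now a nonincreasing function of $|T_i|$ alone. Let $P_i'$ be its value when $T_i$ is replaced by a $t_\nu$ variable. For $t<1$, the screened p-value is at most $t$ exactly when $|T_i|$ lies in an upper ray contained in $[c_K,\infty)$. For null $i$, Theorem 5(b) bounds the probability of this event by $\mathbb P[P_i'\le t]$.

Moreover $n^{-1}\sum_{i=1}^n\mathbb P[P_i'\le t]\le t$, because a survival function evaluated at a draw from its own law is superuniform. So the screened p-values are independent, and their null distribution functions sum to at most $nt$. For p-values with these two properties, BH has FDR at most $1.93\alpha$ (Barber and Samworth, 2026, Theorem 1).

For (b), Theorem 5(b) shows that the screened null t-test p-values are conditionally superuniform. Weighted BH with independent superuniform null p-values and fixed weights of average one has FDR at most $\alpha$ (Genovese et al., 2006; Blanchard and Roquain, 2008).

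Averaging over the norms proves both claims. ∎
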